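# On Reinforcement Learning under Additive Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous space reinforcement learning, the next state is commonly modeled as an unknown function of the state and the action, plus independent noise. The available regret bounds assume that the noise is Gaussian, or that the function is known, or else they scale with the Lipschitz constant of the value function, which can be exponential in the horizon. We show that none of this is necessary. For an unknown function from a convex class and an arbitrary unknown noise distribution, we design a policy whose regret scales as the square root of time. The bound is polynomial in the dimension, the metric entropy, and the *logarithm* of the Lipschitz constant. The noise needs neither a density nor any moments. Complementary statistical and computational lower bounds are also established.

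## I. Introduction

Many models for sequential decision making in continuous spaces take the form $x_{t+1}=f_0(x_t,u_t)+\xi_{t+1}$. Such a model has two unknowns: the map $f_0$ and the distribution of the noise. For linear systems with quadratic costs and centered noise, the optimal policy does not depend on the second one, and square root regret is achievable and optimal [1], [2]. Outside that setting, the whole distribution matters. Work on general convex costs avoids the issue by fixing the distribution and competing with linear controllers [3].

For nonlinear systems, three kinds of guarantees are available.

- If the noise is Gaussian and $f_0$ is linear in known features, the regret is of square root order and polynomial in the horizon $H$ [4]. The proof uses the fact that Gaussian noise smooths every value function.
- For more general noise, the error in estimating $f_0$ is multiplied by a Lipschitz constant of the value function [5]. For $L$-Lipschitz dynamics this leads to bounds of order at least $L^H$ [6], [7], even though the planner is given the noise distribution.
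- If $f_0$ is known, an unknown noise distribution on a finite state space can be handled with square root regret [8]. When $f_0$ is only approximately known, that guarantee has a gap which again depends on the Lipschitz constant.

General model-based methods [9], [10] do not resolve the matter. They need a model class of bounded complexity, while the class of all noise distributions has no finite cover in total variation.

Thus, to our knowledge, the following question has been open. *Is square root regret with polynomial dependence on the horizon possible when both the dynamics and the noise distribution are unknown, and the noise has no regularity?* We answer it affirmatively, for a single trajectory without resets. For the episodic problem with $p$ states, $q$ features and $K$ episodes, the result gives regret $\widetilde O(H^3\sqrt{pq^3K})$ for every fixed $L$ and every noise distribution.

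We draw on several existing techniques. The policy plans in surrogate systems driven by empirical residuals, as in the residual bootstrap [11] and its use for linear quadratic control [12]. Their Bellman equations are solved by Halpern's iteration [13] with recursive sampling, which Lee, Bravo and Cominetti [14] developed for finite models with a simulator. The surrogates are compared by Scheffé tests [15], as in [9]. The main new step shows that prediction errors add up along signed sums of past observations, whatever the two noise distributions being compared. We combine it with the pigeonhole principle for subset sums [16] and the counting argument of Russo and Van Roy [17].

Section II formulates the problem, and Section III describes the algorithms. The results are stated in Section IV and proved in the appendices.

**Notation.** $\|\cdot\|$ is the maximum norm on $\mathbb R^p$. The span of a bounded function is $\mathrm{sp}(V)=\sup V-\inf V$. Logarithms are natural unless a base is shown. Minimizers and maximizers are selected measurably.

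## II. Setting and Problem Formulation

The state belongs to a known Borel set $\mathcal X\subseteq\mathbb R^p$, and the action to a compact metric space $\mathcal U$. Writing $z_t=(x_t,u_t)$, the system evolves according to
$$x_{t+1}=f_0(z_t)+\xi_{t+1}.\tag{1}$$
The vectors $\xi_t$ are independent, with a common unknown distribution $\mu$. We only require that $f_0(z)+\xi_1\in\mathcal X$ almost surely for each $z$, which is no restriction if $\mathcal X=\mathbb R^p$. The cost $c(z)\in[0,1]$ is known. The cost and all the maps introduced next are Borel in $x$ and continuous in $u$.

**Assumption 1.** There are a known map $\bar f$ and a known convex class $\mathcal G=-\mathcal G$ of real functions on $\mathcal X\times\mathcal U$ such that $f_0$ belongs to
$$\mathcal F=\{\bar f+(g_1,\dots,g_p):\ g_1,\dots,g_p\in\mathcal G\}.$$
For a known $B\ge1$, every $f\in\mathcal F$ satisfies $\sup_z\|f(z)\|\le B$.

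Bounded sets of linear combinations of features, and balls of reproducing kernel Hilbert spaces, give typical examples. For a bounded function $V$, let
$$\mu V(y)=\mathbb E\,V(y+\xi_1),\qquad PV(z)=\mu V(f_0(z)).$$

**Assumption 2.** There are a number $J_\star$ and a function $V_\star$ on $\mathcal X$ such that
$$J_\star+V_\star(x)=\min_u\,[c(x,u)+PV_\star(x,u)].\tag{2}$$
Further, for known $S,\Lambda\ge1$,
$$|V_\star(x)-V_\star(x')|\le d(x,x'):=\min\{S,\Lambda\|x-x'\|\}.$$

The constant $\Lambda$ should be thought of as exponentially large. Section IV verifies Assumption 2 for episodic and for contractive systems, under every $\mu$.

By (2), no policy has expected cost below $TJ_\star-S$ over $T$ steps, even if it knows $f_0$ and $\mu$. So, we define the regret as
$$\mathcal R_T=\sum_{t=0}^{T-1}[c(z_t)-J_\star].$$

**Problem 1.** Without knowing $f_0$ or $\mu$, achieve regret of order $\sqrt T$, with no polynomial dependence on $\Lambda$ and no exponential dependence on $p$.

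Fix $T\ge2$ and a failure probability $\delta\in(0,1)$.

**Definition 1.** Let $\eta=1/(\Lambda T^3)$. Let $\mathcal G_\eta\subseteq\mathcal G$ be a smallest $\eta$-net of $\mathcal G$ in the supremum norm, and let $\mathcal N$ be its size, assumed finite. The *candidates* are the $\mathcal N^p$ maps $\bar f+(g_1,\dots,g_p)$ with all $g_i\in\mathcal G_\eta$. Finally, let
$$\kappa=\lceil2\log_2\mathcal N\rceil+6,\qquad D=p\log(7\mathcal NB\Lambda T^4)+\log(1/\delta),\qquad \ell=3+\log T.$$

## III. Algorithms

A natural approach is to estimate $f_0$ by least squares and treat the residuals as samples from $\mu$. After $n$ steps, these residuals have errors of order $n^{-1/2}$. The value function can vary at the much finer scale $1/\Lambda$, so they may carry no useful information. We therefore let every candidate keep its own residuals. For the candidate nearest to $f_0$, they are accurate to within $\eta$. Candidates are then judged by how well their surrogate systems predict the observed transitions.

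The policy works in phases. The first $\lceil\ell\rceil$ actions are arbitrary. For $n=2^m\lceil\ell\rceil<T$, $m\ge0$, the phase starting at $n$ consists of the times $n\le t<\min\{2n,T\}$. The objects below are rebuilt in every phase.

### A. Surrogate Systems

Let $k=\lfloor n/\ell\rfloor$, so that $k\ge n/(2\ell)$. Take consecutive blocks of times $I_1,\dots,I_{k+1}$, starting at time $0$, with
$$|I_j|=\lceil k/j\rceil\quad(1\le j\le k),\qquad |I_{k+1}|=k.$$
Their total length is at most $k(3+\log k)\le n$. The residuals of a candidate $f$ are
$$\zeta^f_s=x_{s+1}-f(z_s),\qquad 0\le s<n.$$

The last block defines the surrogate system of $f$:
$$\mu^fV(y)=\frac1k\sum_{s\in I_{k+1}}V(y+\zeta^f_s),\qquad P^fV(z)=\mu^fV(f(z)).$$

The other blocks are used to find a value function. For $f\in\mathcal F$ and a bounded continuous $Y:\mathbb R^p\to\mathbb R$, define
$$\Phi_fY(x)=\sup_{x'\in\mathcal X}\Big\{\min_u\big[c(x',u)+Y(f(x',u))\big]-d(x,x')\Big\},\qquad x\in\mathbb R^p.\tag{3}$$
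This is a Bellman update followed by a Lipschitz envelope [18].

> **Algorithm 1: SURROGATE**
>
> **Input:** a candidate $f$ and the first $n$ transitions.
>
> Let $V_0=Y_0=0$. For $j=1,\dots,k$, let
> $$V_j=\frac j{j+1}\,\Phi_fY_{j-1},\qquad Y_j(y)=Y_{j-1}(y)+\frac1{|I_j|}\sum_{s\in I_j}(V_j-V_{j-1})(y+\zeta_s^f).$$
> **Output:** $P^f$, the function $V^f=V_k$, and the index
> $$J^f=\sup_{x\in\mathcal X}\Big\{\min_u\big[c(x,u)+P^fV^f(x,u)\big]-V^f(x)\Big\}.$$

Here $Y_j$ estimates $\mu V_j$. Each function is averaged only over residuals observed after those that determine it. Hence, we never need uniform convergence over all Lipschitz functions, which would be exponentially costly in $p$. The increments $V_j-V_{j-1}$ have spans of order about $1/j$, which is why the later blocks can be short.

### B. Policy Design

The *tests* are the signed translates of the value functions of all candidates:
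$$\mathcal T=\big\{x\mapsto\pm V^{f}(y+x):\ f\text{ a candidate},\ \|y\|\le2\kappa B\big\}.$$
For candidates $f,f'$ and a time $s$ in the phase, choose a test on which they disagree the most:
$$\psi_s^{f,f'}\in\arg\max_{\psi\in\mathcal T}\,\big[P^f\psi(z_s)-P^{f'}\psi(z_s)\big].$$
The evidence that $f'$ has gathered against $f$ by time $t$ is
$$Z_t(f,f')=\sum_{s=n}^{t-1}\Big[P^f\psi_s^{f,f'}(z_s)-\psi_s^{f,f'}(x_{s+1})\Big].$$
Letting $\epsilon=2S\ell^2\sqrt{D/n}$, the set of plausible candidates is
$$\mathcal C_t=\Big\{f:\ \max_{f'}Z_t(f,f')\le2n\epsilon\Big\}.$$

> **Algorithm 2: POLICY DESIGN**
>
> At the start $n$ of each phase, run Algorithm 1 for every candidate. Then, for each time $t$ in the phase:
>
> 1. If $\lceil\sqrt n\rceil$ divides $t-n$, let $f_t$ minimize $J^f$ over $\mathcal C_t$, choosing any candidate if $\mathcal C_t$ is empty. Otherwise, let $f_t=f_{t-1}$.
> 2. Apply $u_t\in\arg\min_u\,[c(x_t,u)+P^{f_t}V^{f_t}(x_t,u)]$.

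## IV. Theoretical Results

The main result resolves Problem 1.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathcal R_T\le60\,\kappa S\ell^3\sqrt{DT}.$$

The constant $\Lambda$ enters only through $\log\Lambda$ and through the scale at which the entropy $\log\mathcal N$ is measured.

The proof is given in Appendix B. Its main difficulty is to infer accuracy at a new point $z$ from accuracy at earlier points $z_i$. For linear models, one usually writes the features of $z$ as a combination of the earlier features with small real coefficients. This fails here. If the noise lives on a fine lattice, a shift by one lattice step can be nearly invisible, while half of that shift changes the distribution completely. However, invisible shifts can still be added and subtracted. We show that among any $\kappa$ points, one is essentially a combination of its predecessors with coefficients in $\{-1,0,1\}$ that sum to one. Alternating the signs then lets us pass back and forth between the true and the surrogate distributions.

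### A. Examples

In the *episodic model*, each of $K\ge2$ episodes starts from a fixed state $x_1$. For $h=1,\dots,H$, the learner pays $c_h(x_h,u_h)\in[0,1]$ and observes $x_{h+1}=f_{0,h}(x_h,u_h)+\xi$, with a fresh $\xi\sim\mu$. Suppose that $c_h$ and $f_{0,h}$ are $L$-Lipschitz in $x\in\mathbb R^p$, where $L\ge1$. The regret is the total cost minus $K$ times the optimal expected cost of an episode. We say that the model has *$q$ features* if $f_{0,h}=\theta_0\phi_h$, where $\phi_h$ is known and takes values in $[-1,1]^q$, and $\theta_0\in[-b,b]^{p\times q}$ for a known $b\ge1$.

**Corollary 1.** *Let $\mu$ be any distribution on $\mathbb R^p$.*

*(i) In the episodic model with $q$ features, let $\lambda=H\log L+\log(bqHK/\delta)$. With probability at least $1-\delta$, the regret of Algorithm 2 is*
$$O\Big(\sqrt{p\,q^3H^3\lambda^3K}\ \log^3(HK)\Big).$$

*(ii) In model (1) with $\mathcal X=\mathbb R^p$, let Assumption 1 hold. Suppose that $c$ is $1$-Lipschitz in $x$, and $f_0$ is $\rho$-Lipschitz in $x$ for a known $\rho<1$. Then Theorem 1 applies with $\Lambda=1/(1-\rho)$ and $S=1+2B\Lambda$.*

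Theorem 1 also covers infinite dimensional classes. For example, for a ball of the Gaussian kernel space on a bounded domain of fixed dimension, $\log\mathcal N$ is polynomial in $\log(\Lambda T)$ [19].

### B. Lower Bounds

The next result shows which aspects of Theorem 1 are unavoidable. Below, $c_0>0$ is an absolute constant and $m$ is a positive integer.

**Theorem 2.** *The following statements hold in the episodic model.*

*(a) Let $pm\ge4$. There are known dynamics, bounded by $B=4^m$, with $H=2$ and $L=1$, for which every policy has expected regret at least $c_0\min\{K,\sqrt{pmK}\}$ under some $\mu$.*

*(b) Let $K\ge9q^2m^2$. There is a model with $q$ features, $p=1$, $H=2$, $L=1$, $b=K^{O(m)}$ and known $\mu$, for which every policy has expected regret at least $c_0\,qm\sqrt K$ under some $\theta_0$.*

*(c) Let $H\ge6$ and $M=\lfloor2^{H/3-1}\rfloor$. There is a nonconvex class of $M$ maps with $p=2$, $L=2$ and eluder dimension at most $9$ at every scale, together with a known bounded noise, such that for $K\le M/2$ every policy has expected regret at least $K/4$ under some map of the class.*

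*(d) Suppose that a polynomial time policy has expected regret at most $\mathrm{poly}(p,q,H)K^{1-\alpha}$, for a fixed $\alpha>0$, in all models with $q$ features, $L=2$, $b=1$, and efficiently computable features and costs. Then parities with noise rate $1/4$ can be distinguished from random labels in polynomial time, with constant advantage.*

Part (a) is the price of not knowing $\mu$, since the regret would otherwise be zero. It matches Theorem 1 for $\mathcal G=\{0\}$, up to powers of $\log K$. In part (b) we have $\log\mathcal N=O(qm\log K)$, so the regret has to grow almost linearly with the entropy, including its logarithmic factor. Part (c) shows that convexity cannot be replaced by a bound on the eluder dimension [17]. Part (d) shows that Algorithm 2 cannot be made computationally efficient, under the standard assumption that learning noisy parities is hard [20]. Noisy parities are also used to prove hardness of reinforcement learning in [21].

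## V. Concluding Remarks

We showed that for convex classes of dynamics, additivity of the noise suffices for square root regret. Neither knowledge nor smoothness of its distribution is required, and expansive dynamics cost only a polynomial factor in the horizon.

Some questions remain. Our bounds place the optimal exponent of the entropy between $1$ and $3/2$, and do not determine it. Unlike the Gaussian analysis of [4], ours requires bounded costs and a continuous value function. It would also be useful to identify conditions on an unknown $\mu$ under which regression and planning oracles suffice.

## Appendix A: Auxiliary Results

Lemma 1 is the Azuma–Hoeffding inequality [22]. Lemmas 2, 3 and 4 carry accuracy from past points to new ones. Lemma 5 gives the deterministic properties of Algorithm 1.

**Lemma 1.** *Let $X_1,\dots,X_r$ be martingale differences. Suppose that, given the past, $X_i$ lies in an interval of length at most a constant $r_i$. If $\sum_i r_i^2\le v$, then $|\sum_iX_i|\le\sqrt{vD}$ with probability at least $1-2e^{-2D}$.*

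**Definition 2.** A point $z$ is *spanned* by a family $(z_i)_{i\in I}$ with $|I|<\kappa$, if there are $a_i\in\{-1,0,1\}$ such that $\sum_ia_i=1$ and
$$\Big|g(z)-\sum_{i\in I}a_ig(z_i)\Big|\le2\kappa^2\eta\qquad\text{for all }g\in\mathcal G.$$

**Lemma 2.** *In every sequence $z_1,\dots,z_\kappa$, some point is spanned by its predecessors.*

*Proof.* Let $\mathcal K\subset\mathbb R^\kappa$ be the closure of $\{(g(z_1),\dots,g(z_\kappa)):g\in\mathcal G\}$. It is compact, convex and symmetric. By John's theorem [23], applied in the span of $\mathcal K$, there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal K\subseteq\sqrt\kappa\,\mathcal E$. Let $e_j$ be its orthonormal axes and $s_j$ its semi-axes. Call $j$ *long* if $s_j>\sqrt\kappa\,\eta$.

The net $\mathcal G_\eta$ gives a cover of $\mathcal E$ by $\mathcal N$ Euclidean balls of radius $\sqrt\kappa\,\eta$. Projecting on the long axes and comparing volumes, we get
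$$\prod_{j\text{ long}}\frac{s_j}{\sqrt\kappa\,\eta}\le\mathcal N.\tag{4}$$

As $w$ ranges over $\{0,1\}^\kappa$, the number $s_j\langle e_j,w\rangle$ stays in an interval of length $s_j\sqrt\kappa$. For each long $j$, divide this interval into $\lfloor s_j/(\sqrt\kappa\,\eta)\rfloor$ equal cells. Each cell has length at most $2\kappa\eta$. Label $w$ by its cells and by $\sum_iw_i$. By (4), the number of labels is at most $(\kappa+1)\mathcal N$. This is less than $2^\kappa$, because $\kappa+1<2^{\kappa/2}$ and $\mathcal N\le2^{\kappa/2}$.

So, two distinct vectors have the same label. Their difference $a\in\{-1,0,1\}^\kappa$ is nonzero, and its entries sum to zero. It satisfies $s_j|\langle e_j,a\rangle|\le2\kappa\eta$ for long $j$. The same bound holds for the other axes, since $|\langle e_j,a\rangle|\le\sqrt\kappa$. Therefore,
$$\sup_{v\in\mathcal K}|\langle v,a\rangle|\le\sqrt\kappa\Big(\sum_js_j^2\langle e_j,a\rangle^2\Big)^{1/2}\le2\kappa^2\eta.$$
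Let $i$ be the last index with $a_i\ne0$. Changing the sign of $a$ if needed, we have $a_i=-1$. Then $z_i$ is spanned by its predecessors. ∎

**Lemma 3.** *Let $f\in\mathcal F$, and let $A,A_0:\mathbb R^p\to\mathbb R$, where $A$ is $\Lambda$-Lipschitz. Suppose that $z$ is spanned by $(z_i)_{i\in I}$, and that*
$$|A(y+f(z_i))-A_0(y+f_0(z_i))|\le\Delta_i\qquad\text{for all }i\in I,\ \|y\|\le2\kappa B.$$
*Then*
$$|A(f(z))-A_0(f_0(z))|\le\sum_{i\in I}\Delta_i+4\kappa^2\eta\Lambda.$$

*Proof.* Let $e=f-f_0$, so that $\|e(\cdot)\|\le2B$. Taking $y=v-f_0(z_i)$ in the hypothesis gives
$$|A(v+e(z_i))-A_0(v)|\le\Delta_i\qquad\text{whenever }\|v\|\le(2\kappa-1)B.\tag{5}$$
Since $\sum_ia_i=1$, the indices with $a_i\ne0$ can be listed as $i_1,\dots,i_r$ with signs $+,-,+,\dots,+$. Here $r<\kappa$ is odd. Define
$$v_0=f_0(z),\qquad v_j=v_{j-1}+a_{i_j}e(z_{i_j}).$$
All these vectors have norm at most $(2\kappa-1)B$. By (5),
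$$|A(v_j)-A_0(v_{j-1})|\le\Delta_{i_j}\quad(j\text{ odd}),\qquad |A(v_{j-1})-A_0(v_j)|\le\Delta_{i_j}\quad(j\text{ even}).$$
Summing along the chain $A_0(v_0),A(v_1),A_0(v_2),\dots,A(v_r)$, we obtain $|A(v_r)-A_0(v_0)|\le\sum_i\Delta_i$.

Each coordinate of $e$ is a difference of two members of $\mathcal G$. Hence,
$$\|v_r-f(z)\|=\Big\|\sum_ia_ie(z_i)-e(z)\Big\|\le4\kappa^2\eta,$$
and the Lipschitz property of $A$ gives the result. ∎

**Lemma 4.** *Consider points $z_1,\dots,z_r$, numbers $E_t\le S$, and numbers $\Delta_{t,s}\ge0$ with $\sum_{s<t}\Delta_{t,s}\le\beta$ for every $t$. Let $\omega\ge0$. Suppose that $E_t\le\sum_{s\in I}\Delta_{t,s}+\omega$ whenever $I\subseteq\{1,\dots,t-1\}$ and $(z_s)_{s\in I}$ spans $z_t$. Then*
$$\sum_{t=1}^rE_t\le\kappa S+\kappa\beta(1+\log r)+r\omega.$$

*Proof.* Start with a sequence of empty bins. For $t=1,\dots,r$, put $t$ in the first bin whose current content does not span $z_t$. Such a bin exists, since an empty family spans nothing. By Lemma 2, every bin always has fewer than $\kappa$ elements.

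The first bin contributes at most $\kappa S$. If $t$ is put in bin $j\ge2$, then $z_t$ is spanned by $j-1$ disjoint sets of earlier indices. Averaging the hypothesis over these sets gives $E_t\le\beta/(j-1)+\omega$. Summing over the bins proves the claim. ∎

Next, note three consequences of (3).

- **(P1)** Since $d$ is a metric, $|\Phi_fY(x)-\Phi_fY(x')|\le d(x,x')$. So, $\Phi_fY$ is $\Lambda$-Lipschitz and has span at most $S$.
- **(P2)** If $a\le Y-Y'\le a'$ on $[-B,B]^p$, then $a\le\Phi_fY-\Phi_fY'\le a'$ everywhere.
- **(P3)** For $x\in\mathcal X$, we have $\Phi_fY(x)\ge\min_u[c(x,u)+Y(f(x,u))]$.

**Lemma 5.** *For every candidate $f$ and all data, each $V_j$ in Algorithm 1 is $\Lambda$-Lipschitz and has span at most $S$. Moreover,*
$$\mathrm{sp}(V_j-V_{j-1})\le\frac{S\ell}{j+1},\qquad \mathrm{sp}(\Phi_fY_k-V_k)\le\frac{S\ell}k.$$

*Proof.* The first statement follows from (P1). Let $W_j=\Phi_fY_j$ and $b_j=\mathrm{sp}(V_j-V_{j-1})$. The function $Y_j-Y_{j-1}$ is an average of translates of $V_j-V_{j-1}$. So, (P2) gives $\mathrm{sp}(W_j-W_{j-1})\le b_j$. Further,
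$$V_{j+1}-V_j=\frac{j+1}{j+2}(W_j-W_{j-1})+\frac{W_{j-1}}{(j+1)(j+2)}.$$
Thus, $(j+2)b_{j+1}\le(j+1)b_j+S/(j+1)$. Since $2b_1\le S$, we get $(j+1)b_j\le S(1+\log j)$. Finally,
$$W_k-V_k=(W_k-W_{k-1})+\frac{W_{k-1}}{k+1}$$
has span at most $S(2+\log k)/(k+1)$. ∎

## Appendix B: Proof of Theorem 1

By (2) and the boundedness of $V_\star$, we have $J_\star\in[0,1]$. So $\mathcal R_T\le T$, and we can assume $\kappa\le T$. Fix a candidate $f^\circ$ with $\sup_z\|f^\circ(z)-f_0(z)\|\le\eta$. Its residuals satisfy
$$\|\zeta_s^{f^\circ}-\xi_{s+1}\|\le\eta.\tag{6}$$
Fix also an $\eta$-net $\mathcal Y$ of the cube $\{\|y\|\le(2\kappa+1)B\}$, of size at most $\Gamma=(7B\Lambda T^4)^p$.

**Concentration.** Consider the phase starting at $n$. Let $V_j,Y_j$ be the iterates of Algorithm 1 for $f^\circ$. We use the following inequalities, for all $y\in\mathcal Y$, all candidates $f,f'$, and all times $t$ in the phase:
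$$\Big|\sum_{j=1}^k\frac1{|I_j|}\sum_{s\in I_j}(V_j-V_{j-1})(y+\xi_{s+1})-\mu V_k(y)\Big|\le S\sqrt{\ell^3D/k},\tag{7}$$
$$\Big|\frac1k\sum_{s\in I_{k+1}}V^f(y+\xi_{s+1})-\mu V^f(y)\Big|\le S\sqrt{D/k},\tag{8}$$
$$\Big|\sum_{s=n}^{t-1}\big[P\psi_s^{f,f'}(z_s)-\psi_s^{f,f'}(x_{s+1})\big]\Big|\le S\sqrt{nD},\tag{9}$$
$$\Big|\sum_{s\text{ in the phase}}\big[V^{f_s}(x_{s+1})-PV^{f_s}(z_s)\big]\Big|\le S\sqrt{nD}.\tag{10}$$

Each of them is an instance of Lemma 1. For (7), the function $V_j-V_{j-1}$ is determined by the blocks preceding $I_j$, and $\sum_j\mu(V_j-V_{j-1})=\mu V_k$. So, the expression is a sum of martingale differences. By Lemma 5, the squared lengths of their ranges sum to at most
$$\sum_{j=1}^k\frac{S^2\ell^2}{(j+1)^2|I_j|}\le\frac{S^2\ell^3}k.$$
For (8), every $V^f$ is determined by the blocks preceding $I_{k+1}$. In (9) and (10), the functions are determined before $\xi_{s+1}$ is drawn. In these three cases, the functions have span at most $S$.

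There are at most $4T\Gamma\mathcal N^{2p}$ inequalities in each phase, and at most $T$ phases. Since $e^{D}=\Gamma\mathcal N^p/\delta$, the probability that one of them fails is at most $8T^2\delta^2/\Gamma\le\delta$. In the sequel, we assume that all of them hold. We will also use that each of $\Lambda\eta$, $S\ell/k$, $S\sqrt{D/n}$ and $S\lceil\sqrt n\rceil/n$ is at most $\epsilon$.

Every $V_j-V_{j-1}$ is $2\Lambda$-Lipschitz. Rounding $y$ to the net and using (6) and (7), we obtain
$$\sup_{\|y\|\le B}|Y_k(y)-\mu V_k(y)|\le S\ell^2\sqrt{2D/n}+(4k+1)\Lambda\eta\le\epsilon.\tag{11}$$

Next, define the discrepancy of a candidate $f$ at a point $z$ by
$$\Delta_f(z)=\max_{\psi\in\mathcal T}\,[P^f\psi(z)-P\psi(z)].$$
Since $\mathcal T=-\mathcal T$, this is also the maximum of the absolute difference, and it lies in $[0,S]$. For the test $\pm V^f(y+\cdot)$, round $y+f_0(z)$ to the net. Then (6) and (8) give
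$$\sup_z\Delta_{f^\circ}(z)\le S\sqrt{2\ell D/n}+4\Lambda\eta\le\epsilon.\tag{12}$$

**The index of $f^\circ$.** Let $\Psi V=\Phi_{f_0}(\mu V)$. Extend $V_\star$ to $\mathbb R^p$ by
$$\bar V(x)=\sup_{x'\in\mathcal X}\,[V_\star(x')-d(x,x')].$$
By Assumption 2, $\bar V=V_\star$ on $\mathcal X$, and so $\Psi\bar V=\bar V+J_\star$ on $\mathbb R^p$.

Let $a=\sup(V_k-\bar V)$. By (P2), $\Psi V_k\le\bar V+J_\star+a$. Subtracting $V_k$ and taking the infimum, we get
$$\inf(\Psi V_k-V_k)\le J_\star.$$
On the other hand, (11), (P2) and the Lipschitz property of $\mu V_k$ imply that $\Phi_{f^\circ}Y_k$ and $\Psi V_k$ differ by at most $\epsilon+\Lambda\eta\le2\epsilon$ everywhere. Thus, Lemma 5 gives $\mathrm{sp}(\Psi V_k-V_k)\le5\epsilon$, and so $\Psi V_k-V_k\le J_\star+5\epsilon$ everywhere. Combining this with (P3) and (12) yields
$$J^{f^\circ}\le J_\star+6\epsilon.\tag{13}$$

**Plausible candidates.** By (9) and (12), $Z_t(f^\circ,f')\le2n\epsilon$ for all $f'$. Hence, $f^\circ\in\mathcal C_t$ throughout the phase, and (13) implies
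$$J^{f_t}\le J_\star+6\epsilon.\tag{14}$$

Now let $f\in\mathcal C_t$, and write $\psi_s=\psi_s^{f,f^\circ}$. Using the definition of $\psi_s$, and (12) twice,
$$\Delta_f(z_s)\le P^f\psi_s(z_s)-P^{f^\circ}\psi_s(z_s)+\epsilon\le P^f\psi_s(z_s)-P\psi_s(z_s)+2\epsilon.$$
Summing over $n\le s<t$ and applying (9), we obtain
$$\sum_{s=n}^{t-1}\Delta_f(z_s)\le Z_t(f,f^\circ)+3n\epsilon\le5n\epsilon.$$
The candidate $f_t$ was plausible fewer than $\lceil\sqrt n\rceil$ steps before time $t$. Therefore, for every $t$ in the phase,
$$\sum_{s=n}^{t-1}\Delta_{f_t}(z_s)\le5n\epsilon+S\lceil\sqrt n\rceil\le6n\epsilon.\tag{15}$$

**Prediction errors.** Let
$$E_t=\big|P^{f_t}V^{f_t}(z_t)-PV^{f_t}(z_t)\big|\le S.$$
Apply Lemma 3 with $f=f_t$, $A=\mu^{f_t}V^{f_t}$ and $A_0=\mu V^{f_t}$. Since $\mathcal T$ contains all the translates of $\pm V^{f_t}$ by $\|y\|\le2\kappa B$, its hypothesis holds with $\Delta_s=\Delta_{f_t}(z_s)$. Also, $4\kappa^2\eta\Lambda\le4/T$. So, whenever $z_t$ is spanned by a family $(z_s)_{s\in I}$ of earlier points of the phase,
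$$E_t\le\sum_{s\in I}\Delta_{f_t}(z_s)+4/T.$$
By (15) and Lemma 4,
$$\sum_{t\text{ in the phase}}E_t\le\kappa S+6\kappa\ell n\epsilon+4.\tag{16}$$

**The regret.** The definitions of $u_t$ and $J^{f_t}$ give
$$c(z_t)+P^{f_t}V^{f_t}(z_t)\le V^{f_t}(x_t)+J^{f_t}.$$
Together with (14), this leads to
$$c(z_t)-J_\star\le6\epsilon+\big[V^{f_t}(x_t)-V^{f_t}(x_{t+1})\big]+\big[V^{f_t}(x_{t+1})-PV^{f_t}(z_t)\big]+E_t.$$
The phase consists of at most $\lceil\sqrt n\rceil$ intervals on which $f_t$ is constant. On each of them, the first bracket telescopes to at most $S$. So, by (10) and (16), the regret of the phase is at most
$$8n\epsilon+\kappa S+6\kappa\ell n\epsilon+4\le8\kappa\ell n\epsilon=16\kappa S\ell^3\sqrt{nD}.$$
The values of $\sqrt n$ over all phases sum to at most $3.5\sqrt T$. The initial steps add at most $\lceil\ell\rceil$. This proves the theorem. ∎

## Appendix C: Proof of Corollary 1

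(i) Append the stage to the state, so that $\mathcal X=\{1,\dots,H\}\times\mathbb R^p$. The stage coordinate has no noise, and its cyclic update is the known map $\bar f$. After stage $H$, the state is $(1,x_{H+1})$. At stage $1$, the cost and the features are evaluated at the fixed initial state, whatever the second component is. The $K$ episodes then form one trajectory of (1), with $T=HK$.

Let $U_h$ be the optimal cost-to-go from stage $h$. By backward induction, it is $HL^H$-Lipschitz. Equation (2) holds with
$$J_\star=U_1(x_1)/H,\qquad V_\star(1,x)=0,\qquad V_\star(h,x)=U_h(x)-(H-h+1)J_\star\quad(h\ge2).$$
States at different stages are at distance at least one. So, we can take $S=2H$ and $\Lambda=2HL^H$.

Let $\mathcal G=\{\langle a,\phi\rangle:a\in[-b,b]^q\}$ and $B=\max\{H,qb\}$. A grid gives $\log\mathcal N\le q\log(2+qb/\eta)=O(q\lambda)$. Thus, $\kappa=O(q\lambda)$ and $D=O(pq\lambda)$, and the claim follows from Theorem 1.

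(ii) For $\gamma<1$, the $\gamma$-discounted Bellman operator preserves the bounded $\Lambda$-Lipschitz functions, since $1+\rho\Lambda=\Lambda$. So, its fixed point $U_\gamma$ is $\Lambda$-Lipschitz. Because $f_0$ takes values in $[-B,B]^p$, we also have $\mathrm{sp}(U_\gamma)\le1+2B\Lambda$.

By the Arzelà–Ascoli theorem, along some sequence $\gamma\to1$, the functions $U_\gamma-U_\gamma(0)$ converge pointwise to some $V_\star$, and $(1-\gamma)U_\gamma(0)$ converges to some $J_\star$. By bounded convergence and the common Lipschitz constant, $\mu(U_\gamma-U_\gamma(0))\to\mu V_\star$ uniformly on $[-B,B]^p$. Passing to the limit in the discounted equation gives (2). ∎

## Appendix D: Proof of Theorem 2

Costs and components of the dynamics that are not specified are zero.

**(a)** Identify $\mathcal W=\{0,\dots,2^m-1\}^p$ with $\mathbb F_2^{pm}$ through binary digits, and let $\chi_j(w)=(-1)^{\langle j,w\rangle}$. The actions are the nonzero $j\in\mathcal W$, and $x_2=2^mj+\xi$. Let
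$$c_2(2^mj+w)=\tfrac12(1-\chi_j(w)),\qquad w\in\mathcal W.$$
These arguments are distinct lattice points, so $c_2$ extends to a $1$-Lipschitz function with values in $[0,1]$.

For $i\ne0$, let $\mu_i(w)=2^{-pm}(1+a\chi_i(w))$, where $a=\min\{1,\sqrt{pm/(16K)}\}$. Under $\mu_i$, every action other than $i$ has regret $a/2$. The Kullback–Leibler divergence of $\mu_i$ from the uniform distribution is at most $a^2$, and the learner sees at most $2K$ noise vectors. If $i$ is uniform, Fano's inequality [24] bounds the probability of playing $i$ in any given episode by
$$\frac{2Ka^2+\log2}{\log(2^{pm}-1)}\le\frac12.$$
So, the expected regret is at least $Ka/4$.

**(b)** We pack a $qm$ dimensional problem into the digits of a scalar. Let $Q=\lceil3\sqrt K\rceil\ge9qm$. The unknown $s$ and the action $a$ belong to $\{-1,1\}^{q\times m}$. Define
$$(\theta_0)_i=\sum_{j=1}^ms_{ij}Q^j,\qquad \phi_1(a)_i=\sum_{j=1}^ma_{ij}Q^{-j}.$$
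Then $\theta_0\phi_1(a)=r(s,a)+Q\,k(s,a)$, where $k(s,a)$ is an integer and
$$|r(s,a)-\langle s,a\rangle|\le\frac{qm}{Q-1}\le\frac18.$$

Let $\xi=Q(G+W)$, where $G$ is standard Gaussian and $W$ is independent and uniform on a long interval of integers. Let $c_2(x)=\frac12(1-\sin(2\pi x/Q))$. The expected cost of $a$ is
$$\tfrac12\big(1-e^{-2\pi^2}\sin(2\pi r(s,a)/Q)\big).$$
The argument of the sine lies in $[-\pi/4,\pi/4]$. Comparing with the action $s$, the regret of $a$ is at least an absolute constant times $\mathrm{Ham}(s,a)/Q$, where $\mathrm{Ham}$ is the Hamming distance.

Choose the range of $W$ so long that deleting the terms $Q\,k(s,a)$ changes the distribution of the whole history by at most $1/8$ in total variation. After this deletion, each informative observation is a randomization of $r(s,a)+QG$. Flipping one sign of $s$ changes $r$ by at most $3$. So, the divergence between the two histories is at most $9K/(2Q^2)\le1/2$. By Pinsker's inequality, the original histories are within $3/4$ in total variation.

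As in Assouad's lemma [24], for uniform $s$, each sign of each action is wrong with probability at least $1/8$. Hence, the expected regret is at least a constant times $qmK/Q$.

**A device for (c) and (d).** Let $g(x)=\mathrm{dist}(2x,2\mathbb Z)$. This map is $2$-Lipschitz, and its $j$-th iterate is $\mathrm{dist}(2^jx,2\mathbb Z)$. Suppose that at stage $h_0$ the first coordinate of the state is $\sigma k$, where $\sigma=2^{h_0-H}$ and $k$ is an integer. Let the second coordinate have no noise. Update it to $g$ of the first coordinate at stage $h_0$, and to $g$ of itself afterwards. At stage $H$, it equals $k\bmod2$. Let $c_H$ be this coordinate, clipped to $[0,1]$.

**(c)** Let $h_0=2$, and let the parameter $\theta$ and the action $u$ range over $\{1,\dots,M\}$. At stage $1$, the first coordinate of the map is $\sigma(2\theta+\mathbf 1\{u\ne\theta\})$. The noise in that coordinate is $2\sigma W\le1$, where $W$ is uniform on $\{1,\dots,M^3\}$. So, the cost of an episode is $\mathbf 1\{u\ne\theta\}$.

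In an eluder sequence at scale $\alpha$, each point admits two maps that differ there by more than $\alpha$, while their squared differences at the earlier points sum to at most $\alpha^2$. Our maps differ only at stage $1$, where the size of the difference of any two varies with $u$ by a factor of at most $3$. So, such a sequence has at most $9$ points.

Replacing $\theta+W$ by $W$ in the observations changes the distribution of the history by at most $K/M^2\le1/4$. After this replacement, the actions up to the first success carry no information about $\theta$. For uniform $\theta$, a success then occurs with probability at most $K/M\le1/2$. Thus, in the original model the regret equals $K$ with probability at least $1/4$.

**(d)** Let $s\in\{0,1\}^r$ be the unknown parity, where $r\ge2$. Take $h_0=3$, $H=r+5$ and $p=q=r+2$. The noise in the last $r$ coordinates is uniform on $\{0,1\}^r$. So, at stage $2$ they hold a random vector $a$. At that stage the learner chooses $u\in\{0,1\}$, and the first coordinate of the map is $\sigma(\langle s,a\rangle+u)$. The noise in that coordinate is $\sigma(e+2W)$, where $e$ is Bernoulli$(1/4)$ and $W$ is uniform on $\{1,\dots,2^r\}$. All the noise components are independent.

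The features are the $\sigma a_i$ (with $a_i$ clipped to $[0,1]$) and $\sigma u$, which are active at stage $2$ only, and the update of the second coordinate. So, $b=1$ and $L=2$. The cost of an episode is $\mathbf 1\{u\ne y\}$, where $y=\langle s,a\rangle+e\bmod2$. The optimal expected cost is $1/4$.

Given a labeled sample $(a,y)$, simulate an episode by reporting
$$\sigma\big[((y+u)\bmod2)+2W\big]$$
as the first coordinate at stage $3$. Everything else can be generated without knowing $s$. The simulation differs from the true episode only by a shift of $W$ of size at most $r$. So, its error in total variation is at most $r2^{-r}$ per episode.

For some $K=\mathrm{poly}(r)$, the assumed policy has expected regret at most $K/8$. On noisy parity samples, it therefore has $u\ne y$ in a uniformly chosen episode with probability at most $3/8+Kr2^{-r}$. On independent uniform labels, this probability is exactly $1/2$. This gives the required distinguisher. ∎
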